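# An Elementary Proof of the Learning Coefficient Bound in Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian asymptotics of non-negative matrix factorization (NMF) are governed by its real log canonical threshold. For gamma priors, Hayashi bounded this threshold from above and determined it in the rank-one case. The existing proofs use blow-ups together with an induction on the matrix size or a local normal form. We give a direct proof that multiplies the prior masses of intervals and applies Markov's inequality. It covers all dimensions, all hyperparameters and the equality case, and a short variant recovers the sharper bound of Hayashi, Maeda and Esaki. We also derive the statistical consequences, and show that a variational formula quoted for one of them needs a qualification.

## 1. Introduction

### 1.1. Algorithms for Non-negative Matrix Factorization

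Non-negative matrix factorization (NMF) [1, 2] describes non-negative data by a product $UV$ of two non-negative matrices. Cemgil [3] combined a Poisson likelihood with gamma priors and obtained both a Gibbs sampler and a variational Bayesian algorithm. The sampler targets the posterior, whereas the variational algorithm replaces it by a product distribution. Measuring the cost of this replacement requires an estimate of the Bayesian free energy.

### 1.2. Learning Theory of Bayesian and Variational Inference

Many pairs $(U,V)$ have the same product, so the usual Laplace approximation does not apply. In Watanabe's theory [4, 5], the role of half the parameter dimension is played by the real log canonical threshold (RLCT).

Hayashi and Watanabe [6] bounded the RLCT of NMF for positive bounded priors. Hayashi [7] extended the bound to gamma priors, which can vanish or diverge on the boundary, and compared it with the variational result of Kohjima and Watanabe [8]. His proof handles the redundant components by blowing up the loss and the prior together. It takes the rank-one case from [6], where that case requires an induction on the matrix size and changes of coordinates. The pieces are then joined by the monotonicity and additivity of RLCTs.

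Hayashi, Maeda and Esaki [9] recently sharpened the bound. They use a local analytic normal form, the RLCT formula for reduced rank regression [10], and the blow-up lemma of [7].

Our method belongs to a different tradition. Lower bounds on prior mass are a standard tool of Bayesian asymptotics [11], and the RLCT is known to be a volume exponent [4, Theorem 7.1]. Rousseau and Mengersen [12] estimate prior mass in overfitted mixtures by emptying the extra components. For NMF, Alquier and Guedj [13] estimate the mass of a ball around one factorization, which gives a larger exponent than the one needed here. Two ideas come from [6]: separating true from redundant components, and controlling a rank-one matrix by its first row and column.

### 1.3. Rest of the Paper

We prove the main theorem of [7] by exhibiting one set of nearly true parameters and estimating its prior mass. The proof uses no blow-up, no Jacobian, no rule for combining RLCTs, and no previously computed RLCT. The RLCT bounds themselves are due to the authors above.

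Section 2 fixes the framework. Section 3 states the theorems and describes the set. Section 4 discusses the hypotheses and the sharper bound, and Section 5 concludes. The complete proof of the main theorem is in Appendices A and B. Appendices C and D prove the applications and supplements.

## 2. Inference Frameworks

This section is needed only for the statistical applications.

### 2.1. Framework of Bayesian Inference

Let $X_1,\dots,X_n$ be independent samples from $q$, let $p(x|w)$ be a model, and let $\varphi$ be a prior. The evidence, free energy and empirical entropy are

$$Z_n=\int\varphi(w)\prod_{l=1}^n p(X_l|w)\,dw,\qquad F_n=-\log Z_n,\qquad S_n=-\frac1n\sum_{l=1}^n\log q(X_l).$$

The generalization error $G_n$ is the Kullback–Leibler divergence $\mathrm{KL}(q\,\|\,p_n)$, where $p_n$ is the posterior predictive distribution. For realizable $q$, under the standing conditions of singular learning theory [4, 5], there is a constant $\lambda_G$ such that

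$$\mathbb E[G_n]=\lambda_G/n+o(1/n).\tag{1}$$

This expansion is an external input in [7]. Here it enters only the last assertion of Theorem 3.2.

### 2.2. Variational Bayesian Algorithm

Fix a partition of the coordinates of $w$. As in [7, Section 2.2], the variational free energy is

$$\overline F_n=\inf_\psi\int\psi(w)\log\frac{\psi(w)}{\varphi(w)\prod_l p(X_l|w)}\,dw,\tag{2}$$

where $\psi$ ranges over probability densities that factorize along the partition. The approximation error is $\overline F_n-F_n$.

## 3. Main Theorems and Proof

### 3.1. Main Theorems

Let $M,N,H\ge1$ and $0\le H_0\le H$. Let $K\subset[0,\infty)$ be compact. The parameter $w=(U,V)$ ranges over $W=K^{M\times H}\times K^{H\times N}$. The true matrix is

$$A=(a_{ij})=U_0V_0,$$

where $U_0=(u^0_{ik})$ is $M\times H_0$, $V_0=(v^0_{kj})$ is $H_0\times N$, and both have positive entries. If $H_0=0$, then $A=0$.

We assume throughout that the domain has room for the true parameter.

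**(A)** *The entries of $U_0$ and $V_0$ are interior points of $K$. If $H>H_0$, then $K$ also contains $[0,\delta]$ for some $\delta>0$.*

For example, $K=[0,R]$ satisfies (A) whenever $R$ exceeds every true entry. The condition is implicit in [7], and the interior requirement is explicit in [9]. Section 4.1 shows that Theorem 3.1 is false if either half of (A) is dropped.

The prior is a product of gamma densities with parameters $\phi_U,\theta_U,\phi_V,\theta_V>0$:

$$\varphi(U,V)=\prod_{i,k}\frac{\theta_U^{\phi_U}}{\Gamma(\phi_U)}u_{ik}^{\phi_U-1}e^{-\theta_Uu_{ik}}\ \prod_{k,j}\frac{\theta_V^{\phi_V}}{\Gamma(\phi_V)}v_{kj}^{\phi_V-1}e^{-\theta_Vv_{kj}}.$$

Write $d\mu=\varphi\,dU\,dV$ on $W$, and put $\Phi=\|UV-A\|^2$, with the Frobenius norm.

**Definition 3.1 (RLCT of NMF [7]).** The RLCT is the number $\lambda$ such that $-\lambda$ is the largest pole of the meromorphic continuation of

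$$\zeta(z)=\int_W\Phi^z\,d\mu\qquad(\operatorname{Re}z>0).$$

Thus $\zeta$ is holomorphic on $\operatorname{Re}z>-\lambda$ and has a pole at $-\lambda$. As in [7], the existence of the continuation is presupposed by the definition.

**Theorem 3.1 (Hayashi [7]).** *The RLCT satisfies*

$$\lambda\le\overline\lambda:=\frac12\Big[(H-H_0)\min\{M\phi_U,N\phi_V\}+H_0(M+N-1)\Big].$$

*Equality holds if $H=H_0=1$, and also if $H_0=0$.*

In [7], $H_0$ is the non-negative rank of $A$. Our proof does not need this minimality.

For the two applications, let $H_0\ge1$. The entries of each observed matrix are independent Poisson variables, with mean matrix $A$ under $q$ and $UV$ under $p(\cdot|w)$. The prior is either $\varphi$ on the whole orthant or its normalized restriction to $W$.

**Theorem 3.2.** *We have*

$$F_n\le nS_n+\overline\lambda\log n+O_p(1),\qquad \sum_{l=0}^{n-1}\mathbb E[G_l]\le\overline\lambda\log n+O(1).$$

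*Given the expansion (1), it follows that $\mathbb E[G_n]\le\overline\lambda/n+o(1/n)$.*

**Theorem 3.3.** *If a variational free energy satisfies $\overline F_n\ge nS_n+\lambda_{vb}\log n+O_p(1)$, then*

$$\overline F_n-F_n\ge(\lambda_{vb}-\overline\lambda)\log n+O_p(1).$$

Theorem 3.3 of [7] is this statement with a particular value of $\lambda_{vb}$ substituted. Section 4.3 explains why we keep the value as a hypothesis.

### 3.2. Lemmas and Sketches of Proofs for Main Theorems

For $\varepsilon,s>0$, put

$$\operatorname{Vol}(\varepsilon)=\mu\{\|UV-A\|\le\varepsilon\},\qquad I(s)=\int_W\Phi^{-s}\,d\mu.$$

The letters $c$ and $C$ denote positive constants, independent of $\varepsilon$ and $n$, that may change from line to line. Appendix A proves the following three lemmas.

**Lemma 3.1.** *For all small $\varepsilon>0$, we have $\operatorname{Vol}(\varepsilon)\ge c\,\varepsilon^{2\overline\lambda}$.*

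**Lemma 3.2.** *If $H=H_0=1$ or $H_0=0$, then $I(s)<\infty$ for $0<s<\overline\lambda$.*

**Lemma 3.3.** *The integral $I(s)$ is finite for $0<s<\lambda$ and infinite for $s>\lambda$.*

Lemma 3.3 is a case of Landau's classical theorem [14, Chapter II, §5]. It only translates the definition by poles into a statement about integrals.

*Sketch of proof of Theorem 3.1.* The matrix $UV$ is a sum of $H$ components $u_kv_k^{T}$. A true component is unchanged under $(u_k,v_k)\mapsto(tu_k,v_k/t)$. To match it within $O(\varepsilon)$, we leave one coordinate free and confine the other $M+N-1$ to intervals of length $2\varepsilon$. This has prior mass of order $\varepsilon^{M+N-1}$.

A redundant component is $O(\varepsilon)$ as soon as one of its two factors is. This has mass of order $\varepsilon^{M\phi_U}$ or $\varepsilon^{N\phi_V}$, and we choose the larger. Multiplying over the components gives Lemma 3.1. Markov's inequality and Lemma 3.3 then give $\lambda\le\overline\lambda$, and Lemma 3.2 gives the equality cases.

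*Sketch of proofs of Theorems 3.2 and 3.3.* On $\{\|UV-A\|\le n^{-1/2}\}$, the log likelihood ratio is uniformly $O_p(1)$. Restricting the evidence integral to this set and applying Lemma 3.1 bounds $F_n$. The other assertions follow by telescoping and subtraction.

## 4. Discussion

We discuss three points. None of them is used in the proof of Theorem 3.1.

### 4.1. Assumption on the Parameter Set

Take $M=N=H_0=1$ and $\phi_U=\phi_V=1$. By formula (6) in Appendix A and Lemma 3.3, a bound $\operatorname{Vol}(\varepsilon)\le C\varepsilon^d$ implies $\lambda\ge d/2$.

First let $K=[0,1]$, $H=1$ and $U_0=V_0=1$. Then $|uv-1|\le\varepsilon$ forces $u,v\in[1-\varepsilon,1]$. Hence $\lambda\ge1$, whereas $\overline\lambda=1/2$.

Next let $K=[1,3]$, $H=4$ and $U_0=V_0=2$. Then $|UV-4|\le\varepsilon$ forces all eight coordinates into $[1,1+\varepsilon]$. Hence $\lambda\ge4$, whereas $\overline\lambda=2$.

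Each example violates just one half of (A).

### 4.2. The Sharper Bound

Changing the constraints on the true components gives the inequality of [9], without the normal form or the formula of [10].

**Proposition 4.1 (Hayashi, Maeda and Esaki [9]).** *Suppose $1\le H_0\le\min\{M,N\}$, as holds when $H_0$ is the non-negative rank of $A\neq0$. Then*

$$\lambda\le\frac12\Big[(H-H_0)\min\{M\phi_U,N\phi_V\}+H_0(M+N-H_0)\Big].$$

The proof, in Appendix D, improves Lemma 3.1 itself. The same constant can therefore replace $\overline\lambda$ in Theorems 3.2 and 3.3.

### 4.3. The Variational Coefficient

Theorem 2.1 of [7], attributed there to [8], states that $\overline F_n=nS_n+\lambda_{vb}\log n+O_p(1)$ with

$$\lambda_{vb}=\begin{cases}(H-H_0)(M\phi_U+N\phi_V)+\frac12H_0(M+N),& M\phi_U+N\phi_V<\frac{M+N}2,\\[2pt] \frac12H(M+N),&\text{otherwise.}\end{cases}\tag{3}$$

Inserting (3) into Theorem 3.3 gives exactly the lower bound printed in [7]. However, (3) does not hold in general for the quantity (2). Appendix D proves the following.

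**Proposition 4.2.** *For the variational free energy (2), both $\overline F_n-nS_n$ and $\overline F_n-F_n$ are at most $(\overline\lambda+H_0/2)\log n+O_p(1)$.*

For example, take $M=N=H=4$, $H_0=1$ and $\phi_U=\phi_V=1/3$. Then $\overline\lambda+H_0/2=6$, while (3) gives $\lambda_{vb}=12$ and $\lambda_{vb}-\overline\lambda=13/2$. With definition (2), the explicit variational bound of [7] therefore fails in this case.

This objection concerns the formula as quoted in [7], read with the definition given there. The algorithm of [3] also factorizes over auxiliary counts, which defines a different functional, and we make no claim about the original statement in [8]. Theorems 3.1 and 3.2 are unaffected.

## 5. Conclusion

Hayashi's bound is a count of short intervals, weighted by the prior. Each true component needs $M+N-1$ intervals in the interior of the domain, and each redundant component needs $M$ or $N$ intervals at the origin. The same count bounds the free energy directly. It does not determine the exact RLCT for general $H$ and $H_0$.

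## Appendix A. Proofs of the Lemmas

**Proof of Lemma 3.1.** Transposition exchanges $(M,\phi_U,\theta_U)$ with $(N,\phi_V,\theta_V)$, so we may assume $M\phi_U\le N\phi_V$. For $0<\varepsilon\le\delta\le1$, let $B_\varepsilon$ be the set of $(U,V)$ satisfying, for $k\le H_0$,

$$t_k:=\frac{u_{1k}}{u^0_{1k}}\in[1,1+\delta],\qquad |u_{ik}-t_ku^0_{ik}|\le\varepsilon\ \ (i\ge2),\qquad \Big|v_{kj}-\frac{v^0_{kj}}{t_k}\Big|\le\varepsilon\ \ (\text{all }j),\tag{4}$$

and, for $k>H_0$,

$$0<u_{ik}\le\varepsilon\ \ (\text{all }i),\qquad 0<v_{kj}\le\delta\ \ (\text{all }j).\tag{5}$$

The entries in (4) are within $O(\delta)$ of their true values. By (A), we can fix $\delta$ so small that, for all $\varepsilon\le\delta$, we have $B_\varepsilon\subset W$ and these entries lie in one compact subset of $(0,\infty)$. On that subset, both gamma densities have a positive lower bound.

*The error on $B_\varepsilon$.* For $k\le H_0$,

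$$u_{ik}v_{kj}=\big(t_ku^0_{ik}+O(\varepsilon)\big)\big(v^0_{kj}/t_k+O(\varepsilon)\big)=u^0_{ik}v^0_{kj}+O(\varepsilon).$$

For $k>H_0$, we have $0<u_{ik}v_{kj}\le\varepsilon$. Summing over $k$ gives $\|UV-A\|\le C\varepsilon$.

*The mass of $B_\varepsilon$.* Fix $u_{11},\dots,u_{1H_0}$. The remaining coordinates range over a product of intervals:

- $H_0(M+N-1)$ intervals from (4), each of length $2\varepsilon$ and mass at least $c\varepsilon$;
- $(H-H_0)M$ intervals $(0,\varepsilon]$, each of mass at least $c\varepsilon^{\phi_U}$, since the density is at least $cu^{\phi_U-1}$ on $(0,1]$;
- $(H-H_0)N$ intervals $(0,\delta]$, each of fixed positive mass.

Multiply these masses and integrate over $u_{11},\dots,u_{1H_0}$, whose ranges do not depend on $\varepsilon$. This gives

$$\operatorname{Vol}(C\varepsilon)\ge\mu(B_\varepsilon)\ge c\,\varepsilon^{H_0(M+N-1)+(H-H_0)M\phi_U}=c\,\varepsilon^{2\overline\lambda}.$$

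Replacing $\varepsilon$ by $\varepsilon/C$ proves the lemma. ∎

**Proof of Lemma 3.2.** Let $H=H_0=1$, so that $UV=(u_iv_j)$. Put $\alpha=\min_{i,j}a_{ij}>0$, $R=\max K$ and $\rho=\alpha/(2R)$.

Suppose $\|UV-A\|\le\varepsilon\le\alpha/2$. Then $u_iv_j\ge\alpha/2$ for all $i,j$. Hence every coordinate lies in $[\rho,R]$, where the gamma densities are bounded. Moreover,

$$|v_j-a_{1j}/u_1|\le\varepsilon/\rho\ \ (\text{all }j),\qquad |u_i-a_{i1}/v_1|\le\varepsilon/\rho\ \ (i\ge2).$$

Integrating first over $u_2,\dots,u_M$, then over $v_1,\dots,v_N$, and last over $u_1$ gives $\operatorname{Vol}(\varepsilon)\le C\varepsilon^{M+N-1}$. By Tonelli's theorem,

$$I(s)=2s\int_0^\infty\operatorname{Vol}(\varepsilon)\,\varepsilon^{-2s-1}\,d\varepsilon.\tag{6}$$

Since also $\operatorname{Vol}\le1$, this is finite for $0<2s<M+N-1=2\overline\lambda$.

Now let $H_0=0$. Non-negativity gives $\|UV\|\ge u_{ik}v_{kj}$ for every triple $(i,k,j)$. Taking the geometric mean over all $MHN$ triples, we obtain

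$$\Phi^{-s}\le\prod_{i,k}u_{ik}^{-2s/(MH)}\prod_{k,j}v_{kj}^{-2s/(NH)}.$$

The right side is $\mu$-integrable when $2s<HM\phi_U$ and $2s<HN\phi_V$, that is, when $s<\overline\lambda$. ∎

**Proof of Lemma 3.3.** The polynomial $\Phi$ is nonzero, hence positive almost everywhere. Multiplying it by a positive constant changes neither the poles of $\zeta$ nor the finiteness of $I$. So assume $\Phi\le1$ on $W$.

If $I(s)<\infty$, then $|\Phi^z|\le\Phi^{-s}$ shows that the integral defining $\zeta$ is holomorphic on $\operatorname{Re}z>-s$. Hence $s\le\lambda$.

If $0<s<\lambda$, then $-s$ lies in the disc $|z-1|<1+\lambda$, on which $\zeta$ is holomorphic. The Taylor series at $1$ therefore converges at $-s$, and

$$\infty>\sum_{m\ge0}\frac{\zeta^{(m)}(1)}{m!}(-1-s)^m=\sum_{m\ge0}\frac{(1+s)^m}{m!}\int_W\Phi\,(-\log\Phi)^m\,d\mu=I(s).$$

The last step exchanges the sum and the integral, which is allowed because every term is non-negative. ∎

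## Appendix B. Proof of Theorem 3.1

Let $s>\overline\lambda$. By Markov's inequality and Lemma 3.1,

$$I(s)\ge\varepsilon^{-2s}\operatorname{Vol}(\varepsilon)\ge c\,\varepsilon^{2(\overline\lambda-s)}\longrightarrow\infty\qquad(\varepsilon\to0).$$

Thus $I(s)=\infty$, and Lemma 3.3 gives $\lambda\le s$. Letting $s\downarrow\overline\lambda$ proves $\lambda\le\overline\lambda$.

If $H=H_0=1$ or $H_0=0$, then Lemmas 3.2 and 3.3 give $s\le\lambda$ for every $0<s<\overline\lambda$. Hence $\lambda=\overline\lambda$. ∎

## Appendix C. Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Write $UV=(y_{ij})$, and let $\bar X=(\bar x_{ij})$ be the sample mean. For the Poisson model,

$$L_n(w):=\sum_{l=1}^n\log\frac{q(X_l)}{p(X_l|w)}=n\sum_{i,j}\Big[y_{ij}-a_{ij}-a_{ij}\log\frac{y_{ij}}{a_{ij}}\Big]-n\sum_{i,j}(\bar x_{ij}-a_{ij})\log\frac{y_{ij}}{a_{ij}}.$$

Suppose $n$ is large and $\|UV-A\|\le n^{-1/2}$. Since all $a_{ij}$ are positive, each bracket is $O(1/n)$ and each logarithm is $O(n^{-1/2})$. Hence, uniformly on this set,

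$$L_n(w)\le R_n:=C\big(1+\sqrt n\,\|\bar X-A\|\big).\tag{7}$$

We have $\mathbb E[R_n]=O(1)$, because $\mathbb E\big[n\|\bar X-A\|^2\big]=\sum_{i,j}a_{ij}$.

Either version of the prior dominates $\mu$ on $W$. By (7) and Lemma 3.1,

$$F_n-nS_n\le-\log\int_We^{-L_n}\,d\mu\le R_n-\log\operatorname{Vol}(n^{-1/2})\le\overline\lambda\log n+R_n+C.$$

This proves the first assertion.

The predictive probability of $X_{l+1}$ given $X_1,\dots,X_l$ is $Z_{l+1}/Z_l$, with $Z_0=1$. Telescoping gives

$$\sum_{l=0}^{n-1}\mathbb E[G_l]=\mathbb E[F_n-nS_n]\le\overline\lambda\log n+O(1).$$

Under (1), the left side equals $(\lambda_G+o(1))\log n$. Thus $\lambda_G\le\overline\lambda$, which is the last assertion. ∎

**Proof of Theorem 3.3.** Subtract the first bound of Theorem 3.2 from the hypothesis. ∎

## Appendix D. Proofs of Propositions 4.1 and 4.2

As before, we may assume $M\phi_U\le N\phi_V$. Both proofs keep (5) and replace (4).

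**Proof of Proposition 4.1.** Let $U_1$ consist of the first $H_0$ columns of $U$, and $V_1$ of the first $H_0$ rows of $V$. Put $r=\operatorname{rank}U_0$. Let the rows of $P$ be an orthonormal basis of the column space of $U_0$, and let the rows of $Q$ be an orthonormal basis of its orthogonal complement. Define

$$f(U_1,V_1)=\big(QU_1,\ P(U_1V_1-A)\big)\in\mathbb R^d,\qquad d=(M-r)H_0+rN.$$

At $(U_0,V_0)$ this map vanishes, and its derivative is

$$(X,Y)\mapsto(QX,\ PXV_0+PU_0Y).$$

The derivative is onto, because $Q$ and $PU_0$ have full row rank. By the inverse function theorem, the components of $f$ form part of a local coordinate system. Hence, within a fixed small neighborhood of $(U_0,V_0)$, the set $\{\|f\|\le\varepsilon\}$ has prior mass at least $c\varepsilon^d$ for small $\varepsilon$.

On this set, both $P(U_1V_1-A)$ and $Q(U_1V_1-A)=(QU_1)V_1$ are $O(\varepsilon)$, so $U_1V_1-A=O(\varepsilon)$. Using the set in place of (4) gives

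$$\operatorname{Vol}(\varepsilon)\ge c\,\varepsilon^{d+(H-H_0)M\phi_U}.$$

Since $r\le H_0\le N$, we have $d=MH_0+r(N-H_0)\le H_0(M+N-H_0)$. The argument of Appendix B finishes the proof. ∎

**Proof of Proposition 4.2.** Replace (4) by the conditions $|u_{ik}-u^0_{ik}|\le\varepsilon$ and $|v_{kj}-v^0_{kj}|\le\varepsilon$ for all $i$, all $j$ and all $k\le H_0$. The resulting set $B'_\varepsilon$ is a product of intervals. The proof of Lemma 3.1, with $H_0$ more short intervals, gives

$$\|UV-A\|\le C\varepsilon\ \text{ on }B'_\varepsilon,\qquad \mu(B'_\varepsilon)\ge c\,\varepsilon^{2\overline\lambda+H_0}.$$

Take $\varepsilon=n^{-1/2}/C$, and let $\psi$ be the prior conditioned on $B'_\varepsilon$. It factorizes over all coordinates, so it is admissible in (2). By (7),

$$\overline F_n-nS_n\le-\log\mu(B'_\varepsilon)+R_n\le(\overline\lambda+H_0/2)\log n+O_p(1).$$

Finally, $\mathbb E[e^{nS_n-F_n}]=1$, so $\Pr(nS_n-F_n>t)\le e^{-t}$ for every $t>0$. Adding $nS_n-F_n$ to the last display gives the bound on $\overline F_n-F_n$. ∎
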